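\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\KL}{\operatorname{KL}}

\title{Gaussian Fluctuations of Kolmogorov Complexity\\ under Summable $\beta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K(X_{1:n})$ be the Kolmogorov complexity of the first $n$ symbols of a stationary process on $l<\infty$ letters with entropy rate $h$. We prove that if the $\beta$-mixing coefficients are summable, then for some $\sigma^2\in[0,\infty)$
\[
\frac{K(X_{1:n})-\E K(X_{1:n})}{\sqrt n}\rightarrow_d N(0,\sigma^2).
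\]
The law need not be computable, and no rate of Markov approximation is assumed. We also prove the limit theorem with the centering $nh$ when the $\alpha$-mixing coefficients are summable and $H(X_1|X_{1-m:0})-h=o(l^{-m})$. Each set of assumptions is implied by those of Austern and Maleki. Examples show that $o(l^{-m})$ cannot be replaced by $O(l^{-m})$, and that neither theorem holds under any non-summable, non-increasing mixing rate that is regularly varying of index $-1$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and objective}

Kolmogorov complexity measures the information in a single string by the size of its shortest description. Fix an alphabet $A$ with $2\le l<\infty$ letters and an optimal universal prefix-free machine $\mathcal U$.

\begin{definition}
For finite strings $x$ and $w$, the complexity $K(x|w)$ is the least length of a binary program on which $\mathcal U$, with auxiliary input $w$, outputs $x$ and halts. When $w$ is empty we write $K(x)$.
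\end{definition}

Plain complexity differs from $K$ by $O(\log n)$ uniformly on $A^n$, so the results of Section \ref{sec:main} hold for it too. Logarithms are in base 2. Throughout, $\{X_i\}_{i\in\mathbb Z}$ is a stationary $A$-valued process, $X_{i:j}=(X_i,\dots,X_j)$, and
\[
K_n=K(X_{1:n}),\qquad h=H(X_1|X_{-\infty:0}),\qquad Z_i=-\log P(X_i|X_{-\infty:i-1}),\qquad S_n=\sum_{i=1}^nZ_i .
\]
The first-order behavior of $K_n$ is classical.

\begin{theorem}[\cite{ZL,Brudno}]
If the process is ergodic, then $K_n/n\to h$ almost surely.
\end{theorem}

Austern and Maleki found the second-order behavior under two further conditions. The mixing coefficient $\alpha(n)$ is recalled in Section \ref{sec:main}.

\begin{theorem}[{\cite[Theorem 3]{AM}}]\label{thm:AM}
Suppose that for some $\delta\in(0,1]$, $a>(2+\delta)(1+\delta)/\delta^2$ and $c>1$,
\begin{equation}\label{eq:AM}
\alpha(n)=O(n^{-a}),\qquad \big\|Z_1+\log P(X_1|X_{1-m:0})\big\|_{(2+\delta)/(1+\delta)}=O(l^{-cm}).
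\end{equation}
Then $(K_n-nh)/\sqrt n\rightarrow_d N(0,\sigma^2)$, where $\sigma^2=\sum_{k\in\mathbb Z}\cov(Z_0,Z_k)$.
\end{theorem}

The first condition forces $a>6$. The second is more restrictive: it asks for exponentially fast Markov approximation at a rate tied to the size of the alphabet. It ensures that a program of length $o(\sqrt n)$ can hold an accurate model of the source, so that $K_n-S_n$ is negligible.

The objective of this paper is to show that Gaussianity does not depend on such a model. Under summable $\beta$-mixing alone, $K_n-S_n$ has \emph{variance} $o(n)$, although its \emph{mean} can be of order $n^{1-\epsilon}$ for any small $\epsilon>0$. A Markov approximation rate is then needed only to center at $nh$, and we find the critical rate for that.

\subsection{Related work}

Ibragimov \cite{Ibr} proved the central limit theorem for $-\log P(X_{1:n})$ under $\alpha$-mixing and Markov approximation conditions, and Philipp and Stout \cite{PS} proved an invariance principle. Haydn \cite{Haydn} dispensed with the approximation condition when $\beta(n)$ decays polynomially with a power above $8$. Kontoyiannis \cite{Kon} derived one-sided limit theorems for the lengths of arbitrary codes.

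For a computable law, $K_n+\log P(X_{1:n})=O_P(\log n)$, so a central limit theorem passes directly to $K_n$. For general stationary laws there is no sublinear bound on the mean of this difference; see \cite{Shields,Deb}. Theorem \ref{thm:AM}, which allows non-computable laws, is the closest result we know. Our estimates of the mean are related to work of Wu, Hosseini and Santhanam \cite{WHS}. The same powers of $n$ appear there, up to logarithms, in the minimax redundancy of binary sources under a uniform continuity condition.

Several tools are borrowed. Bounding a variance through conditional expectations of future sums follows Dedecker and Rio \cite{DR}. Coupling is a standard way to treat Lipschitz functions of dependent sequences \cite{Rio,CR}. Our scale-by-scale description of a law is in the spirit of \cite{KT}. Renewal counterexamples for partial sums go back to Davydov \cite{Dav}, and the counting argument in Section \ref{sec:ex2} adapts that of Rissanen \cite{Ris}. The main new step, in Sections \ref{sec:replace} and \ref{sec:var}, uses the universality of $K$ to show that resampling a segment of length of order $\log^2n$ changes the redundancy by only $O(\log n)$.

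\section{Main result}\label{sec:main}

We begin with a process for which no centering gives a limit law on the scale $\sqrt n$.

\begin{example}\label{ex:renewal}
Let $f:[1,\infty)\to(0,\infty)$ be non-increasing and regularly varying of index $-1$, with $\sum_nf(n)=\infty$. One choice is $f(t)=1/(t\log(1+t))$. For $k\ge1$ put $t_k=(k+1)8^k$ and $p_k=cf(t_k)/t_k$, where $c>0$ is so small that $\sum_{k\ge1}p_kt_k\le1/2$. Let $p_0=1-\sum_{k\ge1}p_k$.

A random word has type $k$ with probability $p_k$. The word of type $0$ is $0$. A word of type $k\ge1$ is $(1^k0)^G0$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $8^k$. Let $X$ be the stationary concatenation of independent such words. Then $(K_n-c_n)/\sqrt n$ is not tight for any real sequence $c_n$. This is proved in Section \ref{sec:ex1}.
\end{example}

To exclude such behavior we use the following measures of dependence. Write $\F_j=\sigma(X_i,\,i\le j)$, and let $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$.

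\begin{definition}
For $n\ge1$ the $\alpha$- and $\beta$-mixing coefficients are
\begin{align*}
\alpha(n)&=\sup\{|P(B\cap B')-P(B)P(B')|:\ B\in\F_0,\ B'\in\sigma(X_{n:\infty})\},\\
\beta(n)&=\E\,\|P(X_{n:\infty}\in\cdot\,|\F_0)-P(X_{n:\infty}\in\cdot)\|_{TV}.
\end{align*}
\end{definition}

\begin{definition}
For $m\ge0$ the entropy gap of order $m$ is $\Delta_m=H(X_1|X_{1-m:0})-h$.
\end{definition}

All three sequences are nonnegative and non-increasing. Also $\alpha(n)\le\beta(n)$ and $H(X_{1:n})=nh+\sum_{m<n}\Delta_m$. Two more relations are proved in Section \ref{sec:rel}.

\begin{lemma}\label{lem:rel}
For every stationary process on $A$ and all $m,n\ge1$,
\[
\text{\rm(a)}\ \ \sum_{k\ge0}\Delta_k\le1+(1+\log l)\sum_{t\ge1}\beta(t),\qquad
\text{\rm(b)}\ \ \beta(n)\le l^m\alpha(n)+\Big(\sum_{k\ge m}\Delta_k\Big)^{1/2}.
\]
\end{lemma}

We can now state the main theorem. As usual, $N(0,0)$ is the point mass at $0$.

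\begin{theorem}\label{thm:main}
Let $\{X_i\}$ be a stationary process on a finite alphabet with $\sum_n\beta(n)<\infty$. Then $\sigma^2=\lim_n\var(S_n)/n$ exists and is finite, and
\begin{equation}\label{eq:key}
\var(K_n-S_n)=o(n).
\end{equation}
Moreover $\var(K_n)/n\to\sigma^2$ and
\[
\frac{K_n-\E K_n}{\sqrt n}\rightarrow_d N(0,\sigma^2).
\]
\end{theorem}

The proof is in Section \ref{sec:proofmain}. By Ces\`aro summation, $\sigma^2=\sum_k\cov(Z_0,Z_k)$ whenever this series converges. For hidden Markov models, the exponential bound of \cite[Lemma 2]{AM} gives \eqref{eq:AM} only if its rate is fast enough. Theorem \ref{thm:main} has no such restriction.

\begin{corollary}
Theorem \ref{thm:main} applies to every stationary hidden Markov process with finite output alphabet whose hidden transition kernel, on any standard Borel space, is bounded below by $\epsilon\nu(\cdot)$ for some $\epsilon>0$ and some probability measure $\nu$.
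\end{corollary}
\begin{proof}
Doeblin's coupling gives $\beta(n)\le(1-\epsilon)^n$.
\end{proof}

The next theorem, proved in Section \ref{sec:proofmean}, gives a condition for centering at the entropy. Note that $\E S_n=nh$.

\begin{theorem}\label{thm:mean}
Let $\{X_i\}$ be a stationary process on $l$ letters.
\begin{itemize}
\item[(i)] Let $\rho>0$. If $\Delta_m=O(l^{-\rho m})$, then $\E|K_n-S_n|=O(n^{1/(1+\rho)})$. The same holds with $o$ in both places.
\item[(ii)] If $\sum_n\alpha(n)<\infty$ and $\Delta_m=o(l^{-m})$, then $\sigma^2=\lim_n\var(S_n)/n$ exists and is finite, and
\[
\sqrt n\Big(\frac{K_n}{n}-h\Big)\rightarrow_d N(0,\sigma^2).
\]
\end{itemize}
\end{theorem}

The gap $\Delta_m$ is at most the norm in \eqref{eq:AM}, so part (ii) contains Theorem \ref{thm:AM}. Under \eqref{eq:AM}, Lemma \ref{lem:rel}(b) with $m=\lceil4\log_ln\rceil$ gives $\beta(n)=O(n^{-2})$. Thus Theorem \ref{thm:main} also applies to every process covered by Theorem \ref{thm:AM}.

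We show in Section \ref{sec:ex1} that the binary process of Example \ref{ex:renewal} satisfies
\begin{equation}\label{eq:exrates}
\beta(n)=O(f(n)),\qquad \Delta_m=o(2^{-m}).
\end{equation}
So in neither theorem can summability be replaced by a bound $O(f(n))$ with $f$ as in that example. The condition on $\Delta_m$ is critical as well.

\begin{example}\label{ex:shift}
For every $l\ge2$ and $\rho\in(0,1]$, Section \ref{sec:ex2} constructs a stationary process on $l$ letters with exponentially decaying $\beta(n)$, with $\Delta_m=O(l^{-\rho m})$, and with
\[
\E K_n-nh\asymp n^{1/(1+\rho)}\qquad(n\to\infty).
\]
\end{example}

Theorem \ref{thm:main} applies to these processes. For $\rho=1$, every subsequential limit of $(K_n-nh)/\sqrt n$ therefore has strictly positive mean, and Theorem \ref{thm:mean}(ii) is false with $O(l^{-m})$ in place of $o(l^{-m})$. For $\rho<1$ this sequence tends to $+\infty$ in probability, while $(K_n-\E K_n)/\sqrt n$ still has a Gaussian limit. We do not settle whether $\beta$ can be replaced by $\alpha$ in Theorem \ref{thm:main}.

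\section{Proof}

The letter $C$ denotes a constant that may change from line to line. Through Section \ref{sec:proofmean} it depends only on $l$ and $\mathcal U$. In the examples it may also depend on their fixed parameters.

\subsection{Background on Kolmogorov complexity}

We use Kraft's inequality $\sum_x2^{-K(x|w)}\le1$, the bound $K(x)\le K(w)+K(x|w)+C$, and the coding theorem. See \cite[Chapters 3 and 4]{LV} for all three.

\begin{lemma}[Coding theorem]\label{lem:coding}
Let $\mu(x|w)\ge0$ be lower semicomputable in $(x,w)$, with $\sum_x\mu(x|w)\le1$ for every $w$. Then there is a constant $C_\mu$ such that $\mu(x|w)\le C_\mu2^{-K(x|w)}$ for all $x,w$.
\end{lemma}

The next lemma compares a code length with the ideal one. Its lower tail estimate is due to Barron \cite{Barron}.

\begin{lemma}\label{lem:lr}
Let $Y$ take values in a finite set, and let $q$ be a strictly positive subprobability on that set, measurable with respect to a $\sigma$-field $\mathcal G$. Put $W=\log(P(Y|\mathcal G)/q(Y))$. Then $\E(W|\mathcal G)\ge0$ and $\E(W^-)^2\le5$. If $W\le v$ for a constant $v\ge0$, then $\E W^2\le14+2v\,\E W$.
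\end{lemma}
\begin{proof}
We have $\E(2^{-W}|\mathcal G)\le1$. Jensen's inequality gives the first claim, and $P(W\le-t)\le2^{-t}$ gives the second. The function $\psi(u)=u-(1-2^{-u})\log e$ is nonnegative and is at least $u/2$ for $u\ge3$. Also $\E\psi(W)\le\E W$. Hence $\E(W^2;W\ge3)\le2v\,\E W$, while $\E(W^2;W<3)\le5+9$.
\end{proof}

\subsection{Background information on mixing sequences}

\begin{theorem}[{\cite[Theorems 17.2.1 and 18.5.4]{IL}}]\label{thm:IL}
(a) If $\xi$ is $\F_0$-measurable and $\zeta$ is $\sigma(X_{n:\infty})$-measurable, then $|\cov(\xi,\zeta)|\le4\|\xi\|_\infty\|\zeta\|_\infty\alpha(n)$.

(b) Let $T_N$ be the partial sums of a bounded stationary real sequence with summable $\alpha$-mixing coefficients. Then $\var(T_N)/N$ has a finite limit $s^2$, and $(T_N-\E T_N)/\sqrt N\rightarrow_d N(0,s^2)$.
\end{theorem}

\begin{lemma}[Maximal coupling \cite{Gold}]\label{lem:coupling}
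Any two laws on $A^r$ have a coupling $(Y,Y')$ such that $T=\max\{t:Y_t\ne Y'_t\}$, with $\max\emptyset=0$, satisfies
\[
P(T\ge t)=\|P(Y_{t:r}\in\cdot)-P(Y'_{t:r}\in\cdot)\|_{TV},\qquad1\le t\le r.
\]
\end{lemma}

We apply this lemma, separately for each value of the past $X_{-\infty:j}$, to the conditional and unconditional laws of $X_{j+1:j+r}$. The mean of $T$ is then at most
\begin{equation}\label{eq:tau}
\tau_j=\sum_{t\ge1}\|P(X_{j+t:\infty}\in\cdot\,|\F_j)-P(X_{j+t:\infty}\in\cdot)\|_{TV}.
\end{equation}
The $\tau_j$ are identically distributed, and $\E\tau_0=\sum_t\beta(t)$.

\subsection{Proof of Lemma \ref{lem:rel}}\label{sec:rel}

(a) Fix a past, and couple $Y$, with the conditional law of $X_{1:r}$, to $Y'$, with the unconditional law. The word $Y'$ is determined by $Y$, $T$ and $Y'_{1:T}$. Comparison with the law $2^{-t-1}$ on $t\ge0$ gives $H(T)\le1+\E T$. Therefore $H(Y')\le H(Y)+1+(1+\log l)\tau_0$. Averaging over the past gives $H(X_{1:r})\le rh+1+(1+\log l)\E\tau_0$. Now let $r\to\infty$.

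(b) Insert $P(X_{n:\infty}\in\cdot\,|X_{1-m:0})$ between the two laws that define $\beta(n)$. Its expected distance from the unconditional law is a sum of $l^m$ terms, one for each value of $X_{1-m:0}$, and each is at most $\alpha(n)$. By Pinsker's and Jensen's inequalities, its expected distance from the law given $\F_0$ is at most the square root of
\[
\sup_rI(X_{1:r};X_{-\infty:-m}\,|\,X_{1-m:0})=\sum_{k\ge m}\Delta_k .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

There are three steps. We first compare $S_n$ with the length of a block Markov code. We then study the difference $F$ between $K$ and that code length when one segment of the string is replaced. Finally we sum over segments to show that $F$ has variance $o(n)$. The mean of $F$ is never estimated.

\subsubsection{Approximation by a block Markov code}

In this step we assume only that $\omega(t)=\alpha(t)+\Delta_t+l^{-t}$ is summable. By Lemma \ref{lem:rel}(a), this holds when $\sum\beta(n)<\infty$. Put $\eta_b=\sum_{t>b/2}\omega(t)$, so that $\eta_b\to0$. Since $\omega$ is non-increasing, for every integer $b\ge1$
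\begin{equation}\label{eq:condense}
b\sum_{j\ge1}\omega(jb)\le2\eta_b,\qquad\sum_{j\ge0}2^jb\,\omega(2^jb)\le2\eta_b .
\end{equation}

For integers $c\ge1$ and $1\le s\le2c$, and words $u\in A^c$, $v\in A^s$, define
\[
q_{c,s}(v|u)=\frac{\lfloor l^{c+s}P(X_{1:s}=v\,|\,X_{1-c:0}=u)\rfloor+1}{l^{c+s}+l^s}.
\]
Conditional laws given null events are taken to be uniform. This is a subprobability in $v$. It is at least $l^{-c-s-1}$, and at least $(1+l^{-c})^{-1}$ times the true conditional probability. Set
\begin{gather*}
Y(t,c,s)=-\log q_{c,s}(X_{t+1:t+s}|X_{t-c+1:t}),\\
W(t,c,s)=Y(t,c,s)-\sum_{i=t+1}^{t+s}Z_i,\qquad\kappa(t,c,s)=\E(W(t,c,s)|\F_t).
\end{gather*}
Lemma \ref{lem:lr} applies to $W$ with $\mathcal G=\F_t$. Together with the two lower bounds on $q_{c,s}$, it gives
\begin{equation}\label{eq:basic}
0\le Y\le Cc,\qquad W\le Cc,\qquad0\le\kappa\le Cc,\qquad\E\kappa\le s\Delta_c+2l^{-c}\le2c\,\omega(c).
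\end{equation}
For a block length $b$, write $Y_k,W_k,\kappa_k$ for these variables at $(t,c,s)=((k-1)b,b,b)$.

\begin{lemma}\label{lem:block}
For all $b,N\ge1$ we have $0\le\E W_1\le4\eta_b$ and $\var\big(\sum_{k=1}^NW_k\big)\le CN(1+b\eta_b)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:condense} and \eqref{eq:basic}. The variables $W_k-\kappa_k$ are martingale differences, and by Lemma \ref{lem:lr} their second moments are at most $14+Cb\eta_b$. It remains to bound the variance of $\sum\kappa_k$.

Let $\xi$ be $\F_0$-measurable with values in $[0,1]$. For $t\ge0$,
\[
\cov(\xi,W(t,c,s))=\cov(\xi,\kappa(t,c,s)),
\]
and this is at most $\E\kappa(t,c,s)$ in absolute value because $\kappa\ge0$. The variable $Y(2c,c,s)$ depends only on $X_{c+1:\infty}$. So Theorem \ref{thm:IL}(a) and \eqref{eq:basic} give
\[
\Big|\cov\Big(\xi,\sum_{i=2c+1}^{2c+s}Z_i\Big)\Big|\le Cc\,\omega(c),\qquad1\le s\le2c.
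\]
For $r\ge3$, cut $(2b,rb]$ along the intervals $(2c,4c]$ with $c=b,2b,4b,\dots$. By \eqref{eq:condense},
\[
\Big|\cov\Big(\xi,\sum_{i=2b+1}^{rb}Z_i\Big)\Big|\le C\eta_b .
\]
Also $\sum_{k\ge3}|\cov(\xi,Y_k)|\le Cb\sum_{k\ge3}\alpha((k-2)b)\le C\eta_b$. Subtracting gives $|\cov(\xi,\sum_{k=3}^r\kappa_k)|\le C\eta_b$. The terms $k=1,2$ contribute at most $4\eta_b$ each. Taking $\xi=\kappa_1/(Cb)$, we obtain
\[
\sup_{r\ge1}\Big|\cov\Big(\kappa_1,\sum_{k=1}^r\kappa_k\Big)\Big|\le Cb\eta_b .
\]
By stationarity, $\var(\sum_{k\le N}\kappa_k)\le CNb\eta_b$.
\end{proof}

\begin{lemma}\label{lem:info}
If $\sum\alpha(n)<\infty$ and $\sum\Delta_m<\infty$, then $\var(S_n)/n$ has a finite limit $\sigma^2$, and $(S_n-nh)/\sqrt n\rightarrow_d N(0,\sigma^2)$.
\end{lemma}
\begin{proof}
Fix $b$ and let $T_n=\sum_{k\le n/b}Y_k$. By Theorem \ref{thm:IL}(b), $\var(T_n)/n$ has a finite limit $\sigma_b^2$, and $(T_n-\E T_n)/\sqrt n\rightarrow_d N(0,\sigma_b^2)$. Since $p\log^2p$ is bounded on $[0,1]$, we have $\E Z_1^2\le C$. The last incomplete block is therefore negligible, and Lemma \ref{lem:block} gives
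\[
\limsup_n\var(S_n-T_n)/n\le\epsilon_b^2:=C(1/b+\eta_b).
\]
Every limit point of $(\var(S_n)/n)^{1/2}$ is thus within $\epsilon_b$ of $\sigma_b$. As $\epsilon_b\to0$, this sequence has a finite limit $\sigma$, and $\sigma_b\to\sigma$. The characteristic functions at $t$ of $(S_n-nh)/\sqrt n$ and $(T_n-\E T_n)/\sqrt n$ differ by at most $|t|\epsilon_b+o(1)$. Let $n\to\infty$ and then $b\to\infty$.
\end{proof}

In view of Lemma \ref{lem:info}, all of Theorem \ref{thm:main} follows from \eqref{eq:key}.

\subsubsection{Replacing a segment}\label{sec:replace}

From now on $n$ is large, $b=\lfloor\frac15\log_ln\rfloor$ and $n'=b\lfloor n/b\rfloor$. In particular $\log n\le Cb$. Let the string $w$ encode $n$ and the table of $q_{b,b}$. The table has $l^{2b}\le n^{2/5}$ entries of $O(\log n)$ bits each. Hence, uniformly in $x\in A^n$,
\begin{equation}\label{eq:side}
K(x)=K(x_{1:n'}|w)+O(n^{2/5}\log n).
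\end{equation}

All words in this step have lengths divisible by $b$. For a word $y$ with consecutive $b$-blocks $y^{(1)},\dots,y^{(r)}$, put
\[
Q(y)=l^{-b}\prod_{k=2}^rq_{b,b}(y^{(k)}|y^{(k-1)}),
\]
and let $Q=1$ on the empty word. Then $Q$ is a subprobability on the words of each length, and
\begin{equation}\label{eq:Q}
0\le-\log Q(y)\le C|y|,\qquad|\log Q(yz)-\log Q(y)-\log Q(z)|\le Cb .
\end{equation}
For $x\in A^{n'}$ define
\[
M(x)=2^{-K(x|w)},\qquad F(x)=\log\frac{Q(x)}{M(x)} .
\]
By \eqref{eq:side},
\[
K_n-S_n=F(X_{1:n'})+\sum_{k\le n'/b}W_k-(S_n-S_{n'})+O(n^{2/5}\log n).
\]
The sum has variance at most $Cn(1/b+\eta_b)=o(n)$ by Lemma \ref{lem:block}, and $\|S_n-S_{n'}\|_2\le Cb$. So it suffices to prove
\begin{equation}\label{eq:goal}
\var F(X_{1:n'})=o(n).
\end{equation}

For a factorization $x=uyz\in A^{n'}$, set
\[
M(y|u,z)=\frac{M(uyz)}{\sum_{y'\in A^{|y|}}M(uy'z)},\qquad D(y|u,z)=\log\frac{Q(y)}{M(y|u,z)} .
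\]

\begin{lemma}\label{lem:replace}
For every such factorization and every $y'\in A^{|y|}$,
\begin{gather}
-C|y|\le D(y|u,z)\le Cb,\label{eq:D}\\
\big|F(uyz)-F(uy'z)-D(y|u,z)+D(y'|u,z)\big|\le Cb,\label{eq:FD}\\
|F(uyz)-F(uy'z)|\le C(b+|y|).\label{eq:Lip}
\end{gather}
\end{lemma}
\begin{proof}
For fixed lengths $|u|$ and $|y|$, the function
\[
uyz\longmapsto Q(y)\sum_{y'}M(uy'z)
\]
has total mass at most $1$ on $A^{n'}$. Add these functions over all admissible pairs of lengths and divide by $(n+1)^2$. The result is a subprobability that is lower semicomputable in $(x,w)$, by one algorithm that does not depend on the process. We set it to zero if $w$ does not encode an integer and a positive subprobability table of the right size, which is decidable. Lemma \ref{lem:coding} now gives
\[
Q(y)\le C(n+1)^2M(y|u,z).
\]
This is the upper bound in \eqref{eq:D}. The lower bound follows from \eqref{eq:Q} and $M(y|u,z)\le1$.

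By \eqref{eq:Q}, the difference $F(uyz)-D(y|u,z)$ is within $Cb$ of
\[
\log Q(u)+\log Q(z)-\log\sum_{y'}M(uy'z),
\]
which does not depend on $y$. This proves \eqref{eq:FD}, and \eqref{eq:Lip} follows from \eqref{eq:D} and \eqref{eq:FD}.
\end{proof}

\subsubsection{The variance of the redundancy}\label{sec:var}

Fix an integer $\lambda\ge1$. The constants $C$ below do not depend on $\lambda$, although the threshold for ``$n$ large'' may. Put $L=\lambda b^2$, $J=\lceil n'/L\rceil$ and $t_j=\min(jL,n')$. Let $X'$ be an independent copy of $X$, and define
\[
G_j=\E\big(F(X_{1:t_j}X'_{t_j+1:n'})\,\big|\,X\big),\qquad g_j=G_j-G_{j-1},\qquad e_j=\E(G_J-G_j|\F_{t_j}).
\]
Here $G_0=\E F(X_{1:n'})$, $G_J=F(X_{1:n'})$, and $G_j$ is $\F_{t_j}$-measurable. Expanding $(\sum_jg_j)^2$ gives
\begin{equation}\label{eq:identity}
\var F(X_{1:n'})=\sum_{j=1}^J\big(\E g_j^2+2\,\E g_je_j\big).
\end{equation}
We claim that for large $n$ and all $j$,
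\begin{equation}\label{eq:three}
|g_j|\le CL,\qquad|e_j|\le C(b+\tau_{t_j}),\qquad\|g_j\|_2\le Cb .
\end{equation}

The first bound follows from \eqref{eq:Lip}. For the second, fix the past up to time $t_j$. Then $e_j$ is the difference between the means of $F(X_{1:t_j}\,\cdot\,)$ under the conditional and unconditional laws of $X_{t_j+1:n'}$. Couple these laws by Lemma \ref{lem:coupling}. The two continuations agree after their first $b\lceil T/b\rceil$ symbols, so \eqref{eq:Lip} and \eqref{eq:tau} give the bound.

For the third, write $I=(t_{j-1},t_j]$, $U=X_{1:t_{j-1}}$ and $V=X'_{t_j+1:n'}$. By \eqref{eq:FD}, $|g_j-d+d'|\le Cb$, where
\[
d=\E\big(D(X_I|U,V)\,\big|\,X\big),\qquad d'=\E\big(D(X'_I|U,V)\,\big|\,X\big).
\]
By \eqref{eq:D}, both $d$ and $d'$ are at most $Cb$. To bound them from below, consider
\[
R=\log\frac{P(X_I|\F_{t_{j-1}})}{Q(X_I)} .
\]
Up to an error $Cb$ from the first block, $R$ is a sum of at most $\lambda b$ consecutive variables $W_k$. Lemma \ref{lem:block} therefore gives
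\begin{equation}\label{eq:R}
\|R\|_2\le Cb+4\lambda b\eta_b+\sqrt{C\lambda b(1+b\eta_b)}\le(C+1)b
\end{equation}
for large $n$, because $\lambda$ is fixed while $b\to\infty$ and $\eta_b\to0$. Now
\[
D(X_I|U,V)=\log\frac{P(X_I|\F_{t_{j-1}})}{M(X_I|U,V)}-R .
\]
Apply Lemma \ref{lem:lr} to the first term, with $\mathcal G$ generated by $\F_{t_{j-1}}$ and $X'$. Its negative part has $L^2$ norm at most $\sqrt5$. By Jensen's inequality and \eqref{eq:R}, $\|d^-\|_2\le Cb$.

For $d'$, note that $U$ is independent of $(X'_I,V)$. For each fixed $u$, Gibbs' inequality and stationarity give
\[
\E[-\log M(X'_I|u,V)]\ge H(X'_I|V)=H(X_{1:|I|+|V|})-H(X_{1:|V|})\ge|I|h .
\]
Since $\E[-\log Q(X'_I)]=|I|h+\E R$, we get $d'\ge-\E R\ge-Cb$. This proves \eqref{eq:three}.

Splitting according to whether $\tau_{t_j}\le b$, we deduce from \eqref{eq:three} that
\[
\E g_j^2+2\,\E|g_je_j|\le Cb^2+CL\,\E(\tau_0;\tau_0>b).
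\]
Since $J\le2n/L$ for large $n$, identity \eqref{eq:identity} yields
\[
\frac{\var F(X_{1:n'})}{n}\le\frac C\lambda+C\,\E(\tau_0;\tau_0>b).
\]
The last term tends to $0$ because $\E\tau_0=\sum\beta(t)<\infty$. The left side does not depend on $\lambda$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves \eqref{eq:goal}, and with it Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:mean}}\label{sec:proofmean}

Listing the transition probabilities of order $m$ separately would cost about $l^m\log n$ bits, which is too much at the critical rate. We instead describe each block law by its deviation from the Markov extension of the preceding one.

\subsubsection{Upper bound}

We show that for every stationary process and $1\le m<n$,
\begin{equation}\label{eq:meanbound}
\E K_n-nh\le n\Delta_m+C\log n+C\sum_{k=0}^ml^k\log\big(2+n\Delta_kl^{-k}\big).
\end{equation}

Let $\mu_k$ be the law of $X_{0:k}$. For nonnegative vectors let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|$, with the Euclidean norm. For a nonnegative vector $\nu$ on $A^{k+1}$, put $\nu(a|u)=\nu(ua)/\sum_{a'}\nu(ua')$, taken to be uniform if the denominator vanishes. Define its extension by
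\[
\Gamma\nu(x_{0:k+1})=\nu(x_{0:k})\,\nu(x_{k+1}|x_{1:k}).
\]
We need two estimates:
\begin{equation}\label{eq:hell}
d_H(\mu_{k+1},\Gamma\mu_k)^2\le\Delta_k,\qquad d_H(\Gamma\mu_k,\Gamma\nu)\le3\,d_H(\mu_k,\nu).
\end{equation}
The first holds because $d_H^2\le\KL$ for probability vectors and $\KL(\mu_{k+1}\|\Gamma\mu_k)=\Delta_k-\Delta_{k+1}$.

For the second, pass through the vector $\mu_k(x_{0:k})\nu(x_{k+1}|x_{1:k})$. Its distance from $\Gamma\nu$ is $d_H(\mu_k,\nu)$. By stationarity, its squared distance from $\Gamma\mu_k$ is
\[
\sum_{u\in A^k}\|v_u\|^2\,\Big\|\frac{v_u}{\|v_u\|}-\frac{v'_u}{\|v'_u\|}\Big\|^2,\qquad v_u=\sqrt{\mu_k(u\,\cdot)},\quad v'_u=\sqrt{\nu(u\,\cdot)},
\]
where $0/\|0\|$ denotes the constant positive unit vector. By the triangle inequality each summand is at most $4\|v_u-v'_u\|^2$. This proves \eqref{eq:hell}.

Define, coordinate by coordinate,
\[
z_k=\lfloor\sqrt{n\mu_k}\rfloor+1,\qquad\nu_k=z_k^2/n,\qquad\hat z_{k+1}=\lfloor\sqrt{n\Gamma\nu_k}\rfloor .
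\]
Then $\nu_k>\mu_k$ and $d_H(\mu_k,\nu_k)^2\le l^{k+1}/n$. The vector $\hat z_{k+1}$ is computable from $n$ and $z_k$. By \eqref{eq:hell},
\[
\|z_{k+1}-\hat z_{k+1}\|\le2l^{(k+2)/2}+\sqrt{n\Delta_k}+3l^{(k+1)/2}.
\]
An integer $v$ has a self-delimiting code of length at most $C\log(2+v^2)$. By concavity, a vector $v\in\mathbb Z^r$ then has one of length at most $Cr\log(2+\|v\|^2/r)$. Encoding $n$, $m$, $z_0$ and the successive vectors $z_{k+1}-\hat z_{k+1}$ gives
\begin{equation}\label{eq:model}
K(n,m,z_m)\le C\log n+C\sum_{k<m}l^k\log\big(2+n\Delta_kl^{-k}\big).
\end{equation}
By Lemma \ref{lem:coding},
\begin{equation}\label{eq:twopart}
K_n\le K(n,m,z_m)+m\log l-\sum_{i=m+1}^n\log\nu_m(X_i|X_{i-m:i-1})+C .
\end{equation}

Let $|\nu_m|$ be the total mass of $\nu_m$. By the chain rule for relative entropy,
\[
\E[-\log\nu_m(X_m|X_{0:m-1})]\le h+\Delta_m+\KL\big(\mu_m\,\big\|\,\nu_m/|\nu_m|\big).
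\]
For $0\le s\le t$ with $t>0$, put $r=\sqrt{s/t}$. The inequality $\ln r\le r-1$ gives
\[
s\ln(s/t)+t-s\le t(1-r)^2(1+2r)\le3(\sqrt t-\sqrt s)^2 .
\]
Sum this over the coordinates of $\mu_m$ and $\nu_m$, and use $\ln|\nu_m|\le|\nu_m|-1$. The relative entropy above is then at most $3(\log e)l^{m+1}/n$. Taking expectations in \eqref{eq:twopart} and using \eqref{eq:model} proves \eqref{eq:meanbound}.

\subsubsection{Lower bound and conclusion}

Since $K_n-S_n=\log(P(X_{1:n}|\F_0)/2^{-K_n})$, Lemma \ref{lem:lr} gives $\E(K_n-S_n)^-\le\sqrt5$. Hence $\E|K_n-S_n|\le\E K_n-nh+5$.

Suppose $\Delta_k\le\gamma l^{-\rho k}$ for $k\ge k_0$, where $\gamma>0$. For large $n$, let $m$ be the least integer with $l^{(1+\rho)m}\ge\gamma n$. Then $n\Delta_m\le l^m$, and $n\Delta_kl^{-k}\le l^{(1+\rho)(m-k)}$ for $k_0\le k\le m$. The terms $k<k_0$ in \eqref{eq:meanbound} total $O(\log n)$, and the remaining terms of the sum total at most $C(1+\rho)l^m$. Therefore
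\[
\limsup_nn^{-1/(1+\rho)}\,\E|K_n-S_n|\le C(1+\rho)\gamma^{1/(1+\rho)}.
\]
This proves (i), since $\gamma$ can be taken arbitrarily small in the $o$ case. Part (ii) follows from (i) with $\rho=1$, Lemma \ref{lem:info} and Slutsky's theorem. \qed

\subsection{Proof of Example \ref{ex:renewal}}\label{sec:ex1}

We first verify \eqref{eq:exrates} and then disprove tightness. Regular variation gives Potter's bound
\[
f(y)/f(x)\le C\max\{(x/y)^{0.9},(x/y)^{1.1}\},\qquad x,y\ge1.
\]
In particular $f(t_k)\le C8^{-0.9k}$. Let $\ell$ be the length of a random word. Then $\E\ell=1+\sum p_kt_k\le3/2$. Since $t_{k+1}\le12t_k$ and $f$ is non-increasing and non-summable,
\[
\E\ell^2\ge c\sum_kt_kf(t_k)=\infty .
\]
A word ends at time $t$ exactly when $X_{t-1}X_t=00$. Call such times renewals, and let $s$ be the first renewal in $[0,\infty)$.

\paragraph{The entropy gap.} Almost surely the past ends in exactly one suffix of the form $00$, $001^j$, $01^k0$ or $01^k01^j$, with $j,k\ge1$. Because $G$ is memoryless, this suffix determines the conditional law of the next symbol. Its length is at most $2k+2$ if the word covering time $0$ has type $k$. For $k\ge1$ that event has probability $p_k(t_k+1)/\E\ell\le Cf(t_k)$. When the last $m$ symbols include the whole suffix, the earlier past adds no information. Otherwise it adds at most one bit. Hence
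\[
\Delta_m\le C\sum_{2k+2>m}8^{-0.9k}\le C2^{-1.35m}=o(2^{-m}).
\]

\paragraph{The mixing rate.} Put $r_t=P(\ell>t)$ and $\bar r(x)=\sum_{t\ge\max(1,x)}r_t$. For $t\ge1$ we have $r_t\le2\sum_{k\ge1}p_ke^{-t/t_k}$. Potter's bound and the geometric growth of $t_k$ give, for $x,j\ge1$,
\[
\bar r(x)\le C\sum_kf(t_k)e^{-x/t_k}\le Cf(x),\qquad\bar r(x/j)\le Cj^2f(x).
\]
Let $u_t$ be the probability of a renewal at $t$ given one at $0$, and let $u_\infty=1/\E\ell$. The renewal equation reads
\[
(1-z)\sum_{t\ge0}u_tz^t=\sum_{j\ge0}\Big(-\sum_{t\ge1}r_tz^t\Big)^j .
\]
Since $\sum_{t\ge1}r_t\le1/2$, the coefficients on the right are absolutely summable, with sum $u_\infty$. If $j$ positive integers add up to more than $n$, one of them exceeds $n/j$. Therefore
\[
|u_n-u_\infty|\le\sum_{j\ge1}j2^{1-j}\bar r(n/j)\le Cf(n).
\]

The age at time $n$ is the time since the last renewal at or before $n$. Its stationary law is $(u_\infty r_t)_{t\ge0}$, which is also the law of $s$. Given $\F_s$ with $s\le n/2$, the age equals $t\le n-s$ with probability $u_{n-s-t}r_t$. In both cases the law of $X_{n+1:\infty}$ is obtained from that of the age through the same kernel. Since $\F_0\subset\F_s$, for $n\ge4$
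\[
\beta(n+1)\le P(s>n/2)+\E\ell\cdot\sup_{t\ge n/4}|u_t-u_\infty|+\bar r(n/4)\le Cf(n).
\]
This proves \eqref{eq:exrates}.

\paragraph{Failure of tightness.} Let $\ell_1,\ell_2,\dots$ be the lengths of the words after time $s$, and let $I_j$ be minus the logarithm of the probability of the $j$th word. The words form a prefix-free set, so $I_j$ is the sum of the $Z_i$ over that word. For a word of type $k\ge1$ it equals
\[
-\log p_k+3k-(G-1)\log(1-8^{-k}).
\]
As $-\log p_k=O(k)$, the $I_j$ are i.i.d.\ with finite variance and mean $\iota>0$. Let $N_n$ count those words that are complete by time $n$. On $\{s\le n\}$,
\[
0\le S_n-S_s-\sum_{j\le N_n}I_j\le\max_{j\le n+1}I_j=O_P(\sqrt n).
\]
Kolmogorov's maximal inequality now gives $S_n=\iota N_n+O_P(\sqrt n)$. By Theorem \ref{thm:mean}(i), also $K_n=\iota N_n+O_P(\sqrt n)$.

Suppose $(K_n-c_n)/\sqrt n$ is tight. Then there are $B>0$ and integers $k_n$ with $P(k_n\le N_n<k_n+B\sqrt n)\ge3/4$ for large $n$. The law of large numbers forces $k_n\sim n/\E\ell$. With probability tending to one, $s$ plus the total length of the $\lceil B\sqrt n\rceil$ words following the $k_n$th is at most $2B\sqrt n$. So for large $n$,
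\begin{equation}\label{eq:conc}
P\big(n-2B\sqrt n\le\ell_1+\dots+\ell_{k_n}\le n\big)\ge1/2 .
\end{equation}
On the other hand, Esseen's concentration inequality \cite{Esseen} for i.i.d.\ sums states that
\[
\sup_xP(x\le\ell_1+\dots+\ell_k\le x+y)\le Cy\,\big(k\,\E\min\{(\ell_1-\ell_2)^2,y^2\}\big)^{-1/2}.
\]
For $k=k_n$ and $y=2B\sqrt n$, the right side tends to $0$ because $\E\ell^2=\infty$. This contradicts \eqref{eq:conc}. \qed

\subsection{Proof of Example \ref{ex:shift}}\label{sec:ex2}

We hide signs in the transition probabilities so that about $n^{1/(1+\rho)}$ of them can be estimated from $X_{1:n}$. For typical signs, any description of $X_{1:n}$ must pay for them.

\paragraph{Construction.} Fix distinct letters $a_1,a_2$ and let $\chi=\mathbf 1_{a_1}-\mathbf 1_{a_2}$. Let $r$ be a large integer, chosen below. Attach a sign $\theta(u)\in\{-1,1\}$ to every nonempty word $u$. Start from $p_0\equiv1/l$, and define recursively, for $u\in A^k$,
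\begin{gather*}
\pi(u)=\prod_{i=1}^kp_{i-1}(u_i|u_{1:i-1}),\qquad\epsilon(u)=\mathbf 1\{r\text{ divides }k\}\Big(\frac{l^{-(1+\rho)k}}{\pi(u)}\Big)^{1/2},\\
p_k(a|u)=p_{k-1}(a|u_{2:k})+\chi(a)\theta(u)\epsilon(u).
\end{gather*}
Take $r$ so large that $\sum_{j\ge1}l^{-\rho rj/4}\le l^{-1}-l^{-1-\rho/2}$. By induction on $k$,
\[
\pi(u)\ge l^{-(1+\rho/2)k},\qquad\epsilon(u)\le l^{-\rho k/4},\qquad p_k\ge l^{-1-\rho/2}.
\]
Thus $p_k(a|x_{1-k:0})$ converges, uniformly and exponentially fast, to a kernel $p(a|x_{-\infty:0})$ bounded away from zero. Any such kernel is the conditional law of a unique stationary process, whose $\beta$-mixing coefficients decay exponentially \cite[Chapter 1]{Bowen}, \cite{BFG}. Denote its law by $P_\theta$.

Since $\sum_k\|p-p_k\|_\infty$ is bounded independently of $r$ and $\theta$, there is $C_1=C_1(l,\rho)\ge1$ with
\begin{equation}\label{eq:gibbs}
C_1^{-1}\pi(u)\le P_\theta(X_{1:k}=u\,|\F_0)\le C_1\pi(u),\qquad u\in A^k.
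\end{equation}
If $u'\in A^{k+r}$ ends in $u\in A^k$, then \eqref{eq:gibbs} gives $\pi(u')\ge C_1^{-2}l^{-(1+\rho/2)r}\pi(u)$. Hence $\epsilon(u')\le C_1l^{-\rho r/4}\epsilon(u)$. Enlarge $r$ so that this factor is at most $1/3$. Then, for every positive multiple $m$ of $r$ and every past $x$ ending in $u\in A^m$,
\begin{equation}\label{eq:signal}
\tfrac12\epsilon(u)\le\theta(u)\big(p(a_1|x)-p_{m-1}(a_1|u_{2:m})\big)\le\tfrac32\epsilon(u).
\end{equation}
Bounding relative entropy by the $\chi^2$ distance, we get for these $m$
\[
\Delta_{m-1}\le\E\KL(p\,\|\,p_{m-1})\le C\sum_{u\in A^m}\pi(u)\epsilon(u)^2=Cl^{-\rho m}.
\]
By monotonicity, $\Delta_m=O(l^{-\rho m})$ along all integers. Theorem \ref{thm:mean}(i) now gives $\E K_n-nh=O(n^{1/(1+\rho)})$ for every $\theta$.

\paragraph{Estimating the signs.} For large $n$, let $m$ be the largest multiple of $r$ with $1024\,C_1^3\,l^{(1+\rho)m}\le n$. Then $l^m\asymp n^{1/(1+\rho)}$. For $u\in A^m$ put
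\begin{gather*}
N_u=\sum_{i=m+1}^n\mathbf 1\{X_{i-m:i-1}=u\},\\
T_u=\sum_{i=m+1}^n\mathbf 1\{X_{i-m:i-1}=u\}\big(\mathbf 1\{X_i=a_1\}-p_{m-1}(a_1|u_{2:m})\big).
\end{gather*}
Split the indices into residue classes modulo $m$. By \eqref{eq:gibbs}, the contribution of each class to $N_u$ stochastically dominates a binomial variable with mean at least $n\pi(u)/(2mC_1)\ge l^{\rho m/2}/(2mC_1)$. Chebyshev's inequality and a union bound give
\[
P_\theta\big(N_u<n\pi(u)/(4C_1)\big)\le8C_1m^2l^{-\rho m/2}=o(1).
\]
By \eqref{eq:signal}, $\theta(u)T_u$ is at least $N_u\epsilon(u)/2$ plus a centered martingale of variance at most $C_1n\pi(u)$. Hence, for large $n$ and uniformly in $u$ and $\theta$,
\[
P_\theta\big(\theta(u)T_u\le0\big)\le o(1)+\frac{64C_1^3}{n\pi(u)\epsilon(u)^2}\le\frac18 .
\]
Let $B_n(\theta)$ be the set of $x\in A^n$ for which $\theta(u)T_u(x)>0$ for at least three quarters of the words $u\in A^m$. By Markov's inequality, $P_\theta(B_n(\theta))\ge1/2$.

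\paragraph{Counting.} Now choose the signs independently and uniformly. For fixed $x$, the numbers $T_u(x)$ involve only signs of words shorter than $m$. By Hoeffding's inequality, $x$ belongs to $B_n(\theta)$ with probability at most $e^{-l^m/8}$. By Kraft's inequality,
\[
M_n(\theta)=\sum_{x\in B_n(\theta)}2^{-K(x)}
\]
has mean at most $e^{-l^m/8}$. Markov's inequality and the Borel--Cantelli lemma show that, for almost every $\theta$, $M_n(\theta)\le e^{-l^m/16}$ for all large $n$. Fix such a $\theta$. The log-sum inequality, applied on $B_n(\theta)$ and on its complement, gives
\[
\E K_n-H(X_{1:n})=\sum_{x\in A^n}P_\theta(x)\log\frac{P_\theta(x)}{2^{-K(x)}}\ge P_\theta(B_n(\theta))\log\frac1{M_n(\theta)}-1\ge\frac{l^m}{32}-1 .
\]
Since $H(X_{1:n})\ge nh$ and $l^m\asymp n^{1/(1+\rho)}$, the proof is complete. \qed

\begin{thebibliography}{99}
\bibitem{ZL} A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Math. Surveys} 25, 1970.
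\bibitem{Brudno} A. A. Brudno. Entropy and the complexity of the trajectories of a dynamical system. \emph{Trudy Moskov. Mat. Obshch.} 44, 1982.
\bibitem{AM} M. Austern and A. Maleki. On the Gaussianity of Kolmogorov complexity of mixing sequences. arXiv:1702.01317, 2017.
\bibitem{Ibr} I. A. Ibragimov. Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 1962.
\bibitem{PS} W. Philipp and W. Stout. Almost sure invariance principles for partial sums of weakly dependent random variables. \emph{Mem. Amer. Math. Soc.} 161, 1975.
\bibitem{Haydn} N. Haydn. The central limit theorem for uniformly strong mixing measures. arXiv:0903.1325, 2009.
\bibitem{Kon} I. Kontoyiannis. Second-order noiseless source coding theorems. \emph{IEEE Trans. Inform. Theory} 43, 1997.
\bibitem{Shields} P. C. Shields. Universal redundancy rates do not exist. \emph{IEEE Trans. Inform. Theory} 39, 1993.
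\bibitem{Deb} \L. D\c{e}bowski. Excess entropy in natural language: present state and perspectives. arXiv:1105.1306, 2011.
\bibitem{WHS} C. Wu, M. Hosseini and N. Santhanam. Redundancy of unbounded memory Markov classes with continuity conditions. arXiv:1802.00136, 2018.
\bibitem{DR} J. Dedecker and E. Rio. On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.
\bibitem{Rio} E. Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. \emph{C. R. Acad. Sci. Paris S\'er. I} 330, 2000.
\bibitem{CR} J.-R. Chazottes and F. Redig. Concentration inequalities for Markov processes via coupling. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
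\bibitem{Dav} Yu. A. Davydov. Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18, 1973.
\bibitem{Ris} J. Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory} 30, 1984.
\bibitem{LV} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd edition. Springer, 2008.
\bibitem{Barron} A. R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.
\bibitem{IL} I. A. Ibragimov and Yu. V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.
\bibitem{Gold} S. Goldstein. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 1979.
\bibitem{Esseen} C. G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1968.
\bibitem{Bowen} R. Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Lecture Notes in Math. 470, Springer, 1975.
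\bibitem{BFG} X. Bressaud, R. Fern\'andez and A. Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electron. J. Probab.} 4, 1999.
\end{thebibliography}

\end{document}
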